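# The Scaling Limit of a Deep Residual Network Determines Its Gradient Descent Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the depth of a residual network with constant width and smooth activation increases, its rescaled trained weights converge to a function of the layer index. We ask how much of the training run this function retains. For gradient descent with fresh mini-batches smaller than the width, we prove that it almost surely determines every gradient step, in order, for any fixed number of steps. With batch size one it determines every training sample up to sign. For larger batches it determines every step up to a multiple of the identity. The steps are rational functions of finitely many derivatives of the limit. For small batches they can be estimated at depth $L$ with error $O(L^{-1/2})$, from any fixed fraction of consecutive layers.

## 1 Introduction

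Implicit regularization is usually understood as a selection principle: among the many weights that compute the same function, training picks simple ones. Deep residual networks seem to offer a clear example. Cont, Rossier and Xu [1] study networks of constant width whose residual branches are scaled by $L^{-1/2}$. They observe that networks of different depths, trained separately, have rescaled weights lying on a common curve. They also prove that this *scaling limit* has finite $2$-variation if it is approached fast enough.

In this paper we ask what the curve encodes. One might expect it to encode little. The initialization and the activation function both disappear in the limit, and the limiting network computes a linear map, which is described by $d^2$ numbers. We show that the curve nevertheless retains the entire sequence of gradient steps that produced it.

### 1.1 Scaling limits and information retained by trained networks

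Three lines of work bear on this question.

The first concerns the existence and regularity of large-depth limits. Cohen, Cont, Rossier and Xu [2] derive a linear differential equation for the hidden states, assuming that the weights have a scaling limit. Sander, Ablin and Peyré [3] prove that a Lipschitz limit exists for linear blocks under gradient flow, and Marion, Wu, Sander and Biau [4] treat nonlinear blocks. More recent work covers joint limits in depth and width [5] and the continuum limit of deep linear networks [6]. These papers describe the map from the training run to the limit. To our knowledge, its injectivity has not been studied.

The second concerns data reconstruction. Haim et al. [7] recover samples from the optimality conditions of a margin problem, and Shen et al. [8] study when those conditions identify the data. Recovery is also guaranteed from one gradient of a wide network [9], and from the initial and final weights of an infinitely wide one [10]. These results use a rich family of nonlinear features. No such features survive in our limit.

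The third concerns path signatures. Iterated integrals determine a path up to tree-like pieces [11, 12], and the recovery of piecewise linear paths has been studied by algebraic methods [13]. Our theorem is an analogue for the transform performed by gradient descent.

### 1.2 Contributions

We consider $T$ steps of gradient descent with batch size $b$, in any width $d\ge2$.

- **Identification of the path.** If $b<d$, the scaling limit almost surely determines all $T$ updates and all intermediate weights. If $b=1$, it determines the ordered samples, each up to sign.
- **Large batches.** If $b\ge d$, the only information lost is how the total trace is divided among the updates.
- **Rational reconstruction.** The recoverable quantities are rational functions of the derivatives of the limit, of order at most $Td^2$, at one point.
- **Finite depth.** If $b<d$, the updates can be estimated from the nonlinear network of depth $L$ without knowing its initialization or activation. Recovery tolerates noise much larger than the weights.

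The proof combines three known ideas. We phrase identifiability in terms of fields, as is customary for differential equations [14]. We compare the tangent spaces at two preimages, as in the theory of secant varieties [15]. We analyse these spaces by formal diagonalization with a large parameter [16], over a non-archimedean field [17].

**Notations.** A prime denotes differentiation in the layer variable $s$. We write $[M,N]=MN-NM$, $\operatorname{ran}M$ for the column space, and $M^\circ=M-d^{-1}(\operatorname{tr}M)I$. The standard basis is $e_1,\dots,e_d$. Transposition never involves complex conjugation.

## 2 Residual networks

Let $d\ge2$. We use the architecture of [1]. For weights $A_1,\dots,A_L\in\mathbb R^{d\times d}$ and input $h_0=x$,

$$h_k=h_{k-1}+L^{-1/2}\sigma(A_kh_{k-1}),\qquad k=1,\dots,L,$$

where $\sigma$ acts entrywise. The output is $\widehat y_L(x,A)=h_L$.

At iteration $t=0,\dots,T-1$ we receive $b$ samples $(x_{t,i},y_{t,i})$, stored as the columns of $X_t,Y_t\in\mathbb R^{d\times b}$. The weights are updated by

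$$A^{(L)}(t+1)=A^{(L)}(t)-\eta_t\nabla J_t\big(A^{(L)}(t)\big),\qquad J_t(A)=\frac1{2b}\sum_{i=1}^b\|y_{t,i}-\widehat y_L(x_{t,i},A)\|_2^2 .$$

**Assumption 2.1.**

1. Smooth activation: $\sigma\in C^2(\mathbb R)$, $\sigma(0)=0$, $\sigma'(0)=1$, $|\sigma'|\le1$ and $|\sigma''|\le1$.
2. Small initialization: $\max_k\|A^{(L)}_k(0)\|_F\le c_0L^{-1}$ for a constant $c_0$.
3. Fixed schedule: $T$, the learning rates $\eta_t>0$ and the batches do not depend on $L$.
4. Non-degenerate data: the batches are independent random elements of $(\mathbb S^{d-1}\times\mathbb R^d)^b$. Any polynomial that does not vanish identically on this set is almost surely non-zero at each batch.

The first two conditions hold in the setting of [1], for instance with $\sigma=\tanh$. The last holds whenever the batches have densities. It departs from [1], where a single batch is reused, and we return to this point in Remark 3.9. We do not assume that the loss or the learning rates are small.

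## 3 Recovering the gradient descent path from the scaling limit

In Section 3.1 we express the scaling limit in terms of matrices $Z_0,\dots,Z_{T-1}$, one for each gradient step. In Section 3.2 we make the penultimate step formally infinite, so that the last step varies rapidly with $s$ while all earlier steps vary slowly. In Section 3.3 we use this separation to show that two generic runs with the same limit have the same last step. Section 3.4 deduces the main theorem by induction, and Section 3.5 returns to finite depth.

### 3.1 Scaling limit of trained weights

Let $r=\min(b,d)$. A *history* is a sequence $z=(Z_0,\dots,Z_{T-1})$ of $d\times d$ matrices of rank at most $r$. Histories form an irreducible variety $V$, defined over $\mathbb Q$, of dimension $n=Tr(2d-r)$.

Given a history, set $\bar A_0=0$ and define functions of $s$ recursively by

$$\Phi_t'=\bar A_t\Phi_t,\quad \Phi_t(0)=I,\qquad N_t=\Phi_tZ_t\Phi_t^{-1},\qquad \bar A_{t+1}=\bar A_t+N_t^\top. \tag{3.1}$$

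Each stage is a linear equation, so these functions are jointly entire in $(s,z)$. Equivalently,

$$N_t'=[\bar A_t,N_t]=\sum_{j<t}[N_j^\top,N_t],\qquad N_t(0)=Z_t. \tag{3.2}$$

The Taylor coefficients at $s=0$ are polynomials in $z$ with rational coefficients. Hence (3.1) also defines formal power series for a history over any field of characteristic zero. Note that $\operatorname{tr}\bar A_T=\sum_t\operatorname{tr}Z_t$ is constant in $s$.

The history of a training run is defined recursively by

$$Z_t=\frac{\eta_t}{b}X_t(Y_t-W_tX_t)^\top W_t,\qquad W_t=\Phi_t(1). \tag{3.3}$$

**Proposition 3.1.** *Under Assumption 2.1 (1)–(3), for each $t\le T$ and each input $x$,*

$$\max_k\big\|L^{1/2}A_k^{(L)}(t)-\bar A_t(k/L)\big\|_F=O(L^{-1/2}),\qquad \widehat y_L\big(x,A^{(L)}(t)\big)=W_tx+O(L^{-1/2}).$$

The proof is a routine discretization estimate in the spirit of [2, 3], and is given in Appendix A. Thus $\bar A_T$ is the scaling limit, $W_T$ is the learned map, and $Z_t^\top$ is the rescaled update of the first layer.

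The case $T=2$, $b=1$ shows why $\bar A_T$ might determine $z$. Suppose $\lambda=\operatorname{tr}Z_0\ne0$, and let $\Pi$ be the projection $Z_0^\top/\lambda$. Then

$$\bar A_2(s)^\top=\text{constant}+e^{\lambda s}\,\Pi Z_1(I-\Pi)+e^{-\lambda s}(I-\Pi)Z_1\Pi .$$

The first step sets the exponents and the second sets the amplitudes. Later steps solve equations with variable coefficients, and the next section provides a substitute for this formula.

### 3.2 Expansion for a large penultimate step

A history over a field of characteristic zero is *generic* if every polynomial over $\mathbb Q$ that vanishes at it vanishes on $V$. Its entries then generate a field $\mathbb Q(z)$ isomorphic to the function field $\mathbb Q(V)$. A statement about this field can therefore be proved at any one generic history.

A generic history has $Tr$ non-zero eigenvalues, and they are algebraically independent over $\mathbb Q$. Indeed, the corresponding $Tr$ coefficients of the characteristic polynomials are algebraically independent functions on $V$, as one sees by restricting to diagonal histories.

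Let $T\ge2$. Write $Z_t=F_tH_t^\top$ with $F_t,H_t\in\mathbb R^{d\times r}$, and choose the entries of these factors algebraically independent over $\mathbb Q$. The resulting history is generic. Such choices are dense, so we may also arrange that:

- **(a)** $Z_{T-2}^\top=S\Lambda S^{-1}$, where $S$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$ are real;
- **(b)** all minors of $S^{-1}Z_{T-1}S$ of order at most $r$ are non-zero;
- **(c)** if $2r<d$, then $Se_1\notin\operatorname{ran}Z_{T-2}+\operatorname{ran}Z_{T-1}^\top$.

For (c), genericity gives $\operatorname{ran}Z_{T-2}^\top\neq\operatorname{ran}Z_{T-2}$, so we can number the eigenvectors so that $Se_1\notin\operatorname{ran}Z_{T-2}$. Conditions (b) and (c) then hold for $Z_{T-1}$ outside a proper algebraic subset.

Now replace $Z_{T-2}$ by $\varepsilon^{-1}Z_{T-2}$, where $\varepsilon$ is an indeterminate. The history remains generic, since any polynomial relation can be specialized at $\varepsilon=1$. We use this history until the end of Section 3.3 and abbreviate

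$$A=\bar A_{T-1},\qquad N=N_{T-1},\qquad \Phi=\Phi_{T-1}.$$

With $P_0=\Phi_{T-2}^{-\top}S$, we have

$$\bar A_T=A+N^\top,\qquad A=\bar A_{T-2}+\varepsilon^{-1}P_0\Lambda P_0^{-1}, \tag{3.4}$$

where $\bar A_{T-2}$ and $P_0$ have entries in $\mathbb R[[s]]$.

Give $\mathbb R((\varepsilon))$ its $\varepsilon$-adic absolute value, so that $|\varepsilon|<1$ and every non-zero real number has absolute value $1$. Let $\mathbb F$ be the completion of its algebraic closure, which is again algebraically closed. Define the $\mathbb F$-algebra of *slow* series

$$\mathcal B=\Big\{f=\sum_mf_ms^m\in\mathbb F[[s]]:\ \|f\|:=\sup_m|f_m|<\infty\Big\}.$$

It is complete, contains $\mathbb R[[\varepsilon,s]]$, and satisfies $\|f'\|\le\|f\|$. Its norm is multiplicative, being the limit as $\rho\uparrow1$ of the Gauss norms $\max_m|f_m|\rho^m$. We call a matrix slow if its entries are slow. By (3.4), $A$ is slow.

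Set $\tau_i=e^{\lambda_is/\varepsilon}\in\mathbb F[[s]]$ for $i\le r$ and $\tau_i=1$ for $i>r$, and let $\Delta=\operatorname{diag}(\tau_1,\dots,\tau_d)$.

**Lemma 3.2.** *For every real $\nu$, the map $f\mapsto f'+\nu\varepsilon^{-1}f$ is surjective on $\mathcal B$. The series $\tau_1,\dots,\tau_r$ are algebraically independent over $\mathcal B$.*

*Proof.* For $\nu=0$, integrate term by term. For $\nu\ne0$, the map is inverted by a Neumann series, because $|\nu/\varepsilon|>1$.

The $\lambda_i$ are linearly independent over $\mathbb Q$. It therefore suffices to exclude a finite relation $\sum_\nu g_\nu e^{\nu s/\varepsilon}=0$ with distinct real $\nu$ and non-zero $g_\nu\in\mathcal B$. Take a shortest relation, normalized so that $\nu=0$ occurs. Multiply its derivative by $g_0$ and subtract $g_0'$ times the relation. The result is shorter, hence trivial. For any other exponent $\nu$ this gives

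$$\nu\varepsilon^{-1}g_0g_\nu=g_0'g_\nu-g_0g_\nu'.$$

Taking norms yields $|\varepsilon|^{-1}\le1$, a contradiction. $\square$

We may therefore compare coefficients in the Laurent polynomial ring $\mathcal B[\tau_1^{\pm1},\dots,\tau_r^{\pm1}]$. Differentiation sends a slow multiple of a monomial to a slow multiple of the same monomial.

**Lemma 3.3.** *There is $P\in GL_d(\mathbb R[[\varepsilon,s]])$, equal to $S$ at $\varepsilon=s=0$, such that $P'+\varepsilon^{-1}P\Lambda=AP$. Consequently*

$$N=P\Delta G\Delta^{-1}P^{-1},\qquad G=P(0)^{-1}Z_{T-1}P(0), \tag{3.5}$$

*where $P(0)$ is the value at $s=0$. All minors of $G$ of order at most $r$ are non-zero.*

*Proof.* Put $P=P_0\sum_{m\ge0}\varepsilon^mU_m$ and $C=P_0^{-1}(\bar A_{T-2}P_0-P_0')$. The equation becomes

$$[\Lambda,U_0]=0,\qquad[\Lambda,U_{m+1}]=U_m'-CU_m .$$

Split each matrix into its block-diagonal part, which commutes with $\Lambda$, and its off-block part. Given the off-block part of $U_m$, the block-diagonal part of the second equation is a linear differential equation for the block-diagonal part of $U_m$. The off-block part of that equation then determines the off-block part of $U_{m+1}$. Starting from a block-diagonal $U_0$ with $U_0(0)=I$ constructs $P$.

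Since $(P\Delta)'=AP\Delta$, we have $\Phi=P\Delta P(0)^{-1}$, which gives (3.5). The minors of $G$ are non-zero at $\varepsilon=0$ by (b). $\square$

Next we describe the first-order variations of $\bar A_T$. Automorphisms and derivations of $\mathbb F$ act on $\mathbb F[[s]]$ coefficientwise and commute with $d/ds$. They are not assumed to be continuous. Define the $\mathbb F$-vector space

$$\mathcal T=\big\{\beta+[\theta,N]+P\Delta C\Delta^{-1}P^{-1}:\ \beta,\theta\text{ slow},\ C\in\mathbb F^{d\times d}\big\}.$$

**Lemma 3.4.** *For every derivation $\delta$ of $\mathbb F$, we have $(\delta\bar A_T)^\top\in\mathcal T$.*

*Proof.* The Taylor coefficients of $\bar A_{T-2}$ and $P_0\Lambda P_0^{-1}$ are polynomials over $\mathbb Q$ in the finitely many entries of the original real history. By (3.4) and the chain rule, $\delta A$ is a finite $\mathbb F$-linear combination of real series. It is therefore slow.

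There is a slow $\theta$ with $\theta'-[A,\theta]=\delta A$. Indeed, with $\theta=P\vartheta P^{-1}$ the equation reads

$$\vartheta'-\varepsilon^{-1}[\Lambda,\vartheta]=P^{-1}(\delta A)P,$$

and Lemma 3.2 solves it entry by entry.

Both $\delta N$ and $[\theta,N]$ solve $M'=[A,M]+[\delta A,N]$. Their difference solves $M'=[A,M]$, so it equals $P\Delta C\Delta^{-1}P^{-1}$ for a constant $C$. Finally, $(\delta\bar A_T)^\top=(\delta A)^\top+\delta N$. $\square$

### 3.3 Identification of the last step

**Proposition 3.5.** *Let $T\geq 2$, let $z$ be generic, and let $K\subset\mathbb Q(z)$ be the field generated by the Taylor coefficients of $\bar A_T^\circ$. Then $K$ contains the Taylor coefficients of $N_{T-1}^\circ$ and $\bar A_{T-1}^\circ$.*

*Proof.* We use the history of Section 3.2. Since $\mathbb F$ is algebraically closed of characteristic zero, an element fixed by all automorphisms of $\mathbb F$ over $K$ belongs to $K$.

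Let $\gamma$ be such an automorphism, and denote images under $\gamma$ by a tilde. Then $\gamma\bar A_T=\bar A_T+\mu I$ for some $\mu\in\mathbb F$. Setting $D=N-\tilde N$, we obtain

$$\tilde A=A+D^\top+\mu I,\qquad \tilde N'=[\tilde A,\tilde N]. \tag{3.6}$$

It suffices to show that $D$ is a scalar matrix.

**Comparison of tangent spaces.** The solutions of $M'=[\tilde A,M]$ form the algebra $\mathcal M=\tilde\Phi\,\mathbb F^{d\times d}\,\tilde\Phi^{-1}$. Let $\mathcal L=\mathcal M\tilde N+\tilde N\mathcal M$. We claim that

$$\mathcal L\subset\mathcal T. \tag{3.7}$$

Let $C=C_1Z_{T-1}+Z_{T-1}C_2$ with $C_1,C_2\in\mathbb F^{d\times d}$. The entries of $F_{T-1}$ and $H_{T-1}$ are algebraically independent over the field generated by the earlier steps, and derivations extend to any field extension in characteristic zero. So there is a derivation $\delta_0$ of $\mathbb F$ that kills the earlier steps and satisfies $\delta_0F_{T-1}=C_1F_{T-1}$ and $\delta_0H_{T-1}=C_2^\top H_{T-1}$. For this derivation, $(\delta_0\bar A_T)^\top=\Phi C\Phi^{-1}$.

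Apply $\gamma$ to this identity and put $\delta=\gamma\delta_0\gamma^{-1}$. By Lemma 3.4,

$$\tilde\Phi\tilde C\tilde\Phi^{-1}=(\delta\bar A_T)^\top+(\delta\mu)I\in\mathcal T.$$

This proves (3.7). In particular, $\tilde N$ and $D$ belong to $\mathcal T$.

Moreover, $\mathcal L$ generates $\mathcal M$ as an algebra. Indeed, $\tilde N^2\ne0$ because $\operatorname{tr}\tilde N\neq0$, so $(\mathcal M\tilde N)(\tilde N\mathcal M)$ spans a non-zero ideal of the simple algebra $\mathcal M$.

**The matrix $D$ is slow.** Fix $i\le r$. Every $M\in\mathcal T$ has an expansion

$$M=\tau_iM_++M_0+\tau_i^{-1}M_-$$

whose coefficients do not involve $\tau_i$. By (3.5), $N_+=uv^\top$, where

$$u=Pe_i,\qquad v=P^{-\top}\sum_{j\ne i}G_{ij}\tau_j^{-1}e_j.$$

These vectors are non-zero and satisfy $u^\top v=0$. Their entries lie in the orderable field $\mathbb R((\varepsilon))((s))$, so $u^\top u\neq0$ and $v^\top v\ne0$. By the definition of $\mathcal T$, every $M_+$ is traceless and has the form $av^\top+uc^\top$. Lemma B.1 therefore applies to $N_+$ and $M_+$ over the field $\mathbb F((s))$.

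Let $M\in\mathcal L$. By (3.6), the coefficient of $\tau_i^2$ in $M'=[\tilde A,M]$ gives

$$[D_+^\top,M_+]=0. \tag{3.8}$$

For $M=\tilde N$ this reads $[N_+^\top,\tilde N_+]=[\tilde N_+^\top,\tilde N_+]$. The right side is symmetric, so Lemma B.1 shows that $\tilde N_+$ is a multiple of $N_+$. Hence so is $D_+$.

Suppose that $D_+\ne0$. Then (3.8) and Lemma B.1 give $M_+=0$ for every $M\in\mathcal L$. The coefficient of $\tau_i$ in $M'=[\tilde A,M]$ then gives $[N_+^\top,M_0]=0$.

Since $\mathcal L$ generates $\mathcal M$, all elements of $\mathcal M$ are now polynomials in $\tau_i^{-1}$. Taking the constant term defines a unital homomorphism from $\mathcal M\cong\mathbb F^{d\times d}$ to $\mathbb F((s))^{d\times d}$, whose image commutes with $N_+^\top$. Its $\mathbb F((s))$-linear extension is injective because matrix algebras are simple, and hence bijective. So $N_+^\top$ is scalar, which is impossible for a non-zero traceless matrix.

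Thus $D_+=0$. The matrix $N_-$ is also a product of two non-zero orthogonal vectors over $\mathbb R((\varepsilon))((s))$, and the same argument with $\tau_i^{-1}$ gives $D_-=0$. As $i$ was arbitrary, $D$ is slow.

**The matrix $D^\top$ is scalar on a subspace.** Subtracting the equations for $N$ and $\tilde N$ gives

$$[D^\top,N]=[A+D^\top,D]-D'.$$

The right side is slow. Hence $E=P^{-1}D^\top P$ commutes with the coefficient of each non-constant monomial in $\Delta G\Delta^{-1}$. For $i\ne j$ in $\{1,\dots,r\}$, the coefficient of $\tau_i/\tau_j$ is $G_{ij}e_ie_j^\top$. For $i\le r$, the coefficients of $\tau_i$ and $\tau_i^{-1}$ are $e_ip_i^\top$ and $w_ie_i^\top$, where

$$p_i=\sum_{l>r}G_{il}e_l,\qquad w_i=\sum_{l>r}G_{li}e_l .$$

If $E$ commutes with $xy^\top\neq0$, then $Ex=\kappa x$ and $y^\top E=\kappa y^\top$ for a common $\kappa$. All entries of $G$ are non-zero and $d\ge2$. It follows that each $e_i$, $i\le r$, is a left and right eigenvector of $E$, that these eigenvalues have a common value $\kappa$, and that $Ew_i=\kappa w_i$. Therefore

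$$D^\top=\kappa I\quad\text{on}\quad U=\operatorname{span}_{\mathbb F((s))}\{Pe_i,Pw_i:i\le r\}. \tag{3.9}$$

The non-vanishing minors of $G$ give $\dim U=\min(2r,d)$. This completes the proof when $2r\ge d$.

**The case $2r<d$.** By Lemma 3.2 we may substitute a single indeterminate $\rho$ for $\tau_1,\dots,\tau_r$. Then $N$ becomes $\rho R_++R_0+\rho^{-1}R_-$, where

$$R_+=P\Big(\sum_{i\le r}e_ip_i^\top\Big)P^{-1},\qquad R_-=P\Big(\sum_{i\le r}w_ie_i^\top\Big)P^{-1}.$$

Both matrices have rank $r$. Their kernels together span the whole space, and so do the kernels of their transposes.

The matrices $N$ and $\tilde N=N-D$ have rank at most $r$, and this persists after the substitution. Apply Lemma B.2 with middle coefficients $R_0$ and $R_0-D$, and then to the transposes. We obtain

$$\operatorname{ran}D\subset U,\qquad\operatorname{ran}D^\top\subset U^*:=\operatorname{span}\{P^{-\top}e_i,\ P^{-\top}p_i:i\le r\}.$$

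At $\varepsilon=s=0$, the $2r$ vectors spanning $U^*$ are independent by (b), and they lie in the space $\operatorname{ran}Z_{T-2}+\operatorname{ran}Z_{T-1}^\top$ of (c). So they remain independent when $Pe_1$ is added, and $Pe_1\notin U^*$. But $\kappa Pe_1=D^\top Pe_1\in U^*$, which forces $\kappa=0$.

Now (3.9) says that $\operatorname{ran}D$ is orthogonal to $U$. The space $U$ has a basis over an orderable field, so the Gram matrix of that basis is invertible and $U\cap U^\perp=0$. Hence $D=0$. $\square$

### 3.4 Identification of the gradient descent path

Let $\mathbf j(z)$ be the list of derivatives of $\bar A_T$ at $s=0$ of orders $0,\dots,n$, where $n=Tr(2d-r)$.

**Theorem 3.6.** *Let $d\ge2$, $1\le r\le d$ and $T\ge1$. There are a polynomial $q$ and a polynomial map $p$, with rational coefficients, such that $q\circ\mathbf j$ does not vanish identically on $V$ and, for all $z\in V$,*

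$$p(\mathbf j(z))=q(\mathbf j(z))\cdot\begin{cases}(Z_0,\dots,Z_{T-1})&\text{if }r<d,\\ (Z_0^\circ,\dots,Z_{T-1}^\circ)&\text{if }r=d.\end{cases} \tag{3.10}$$

*Call $z$ regular if $q(\mathbf j(z))\ne0$. Let $z$ be a regular real history and $\hat z$ any real history. Their scaling limits agree on an interval of positive length if and only if*

- *$\hat z=z$, when $r<d$;*
- *$\hat Z_t=Z_t+\mu_tI$ for scalars $\mu_t$ with $\sum_t\mu_t=0$, when $r=d$.*

*Proof.* Let $z$ be generic, and let $K_\infty$ be the field generated by all Taylor coefficients of $\bar A_T$. Initial segments of $z$ are generic, and $\bar A_1=Z_0^\top$. Applying Proposition 3.5 repeatedly shows that every $Z_t^\circ$ has entries in $K_\infty$.

Suppose $r<d$, and let $\gamma$ be an automorphism of an algebraic closure of $\mathbb Q(z)$ that fixes $K_\infty$. Then $\gamma Z_t=Z_t-\mu_tI$, and $\sum_t\mu_t=0$ because $\operatorname{tr}\bar A_T\in K_\infty$. Since $\gamma Z_t$ is singular, $\mu_t$ is an eigenvalue of $Z_t$. The non-zero eigenvalues are algebraically independent, so every $\mu_t$ is zero. Hence $Z_t$ has entries in $K_\infty$.

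We now bound the number of derivatives. The vector field (3.2) preserves ranks, so it defines a derivation $\partial$ of $\mathbb Q(V)$. The $m$-th derivative of $\bar A_T$ at $0$ is $\partial^m\sum_tZ_t^\top$. Let $K_m$ be the field generated by the derivatives of order at most $m$, so that $\partial K_m\subset K_{m+1}$.

The transcendence degrees of these fields lie between $1$ and $n$. So $K_{m+1}$ is algebraic over $K_m$ for some $m<n$. Differentiating the minimal equation of $f\in K_{m+1}$ over $K_m$ shows that $\partial f\in K_{m+1}$. Thus $K_\infty=K_n$, and clearing denominators gives (3.10).

Finally, entire functions that agree on an interval have the same derivatives at $0$. Formula (3.10) and the total trace then give the stated necessary conditions. Conversely, by (3.2), adding $\mu_tI$ to $Z_t$ adds $\mu_tI$ to $N_t$ and changes no other $N_j$. $\square$

**Corollary 3.7.** *Under Assumption 2.1, the history (3.3) is almost surely regular. Given $T$ and $b$, the restriction of $\bar A_T$ to any interval of positive length almost surely determines:*

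1. *if $b<d$, all intermediate limits $\bar A_t$ and the span of the inputs of each batch;*
2. *if $b=1$ and the learning rates are known, the ordered samples $\pm(x_t,y_t)$;*
3. *if $b\ge d$, each $\bar A_t$ up to adding a constant multiple of $I$.*

*Proof.* Given the earlier batches, $W_t$ is a fixed invertible matrix. So (3.3) is a polynomial map from $(\mathbb S^{d-1}\times\mathbb R^d)^b$ onto the real matrices of rank at most $r$.

Let $Q$ be a polynomial that does not vanish identically on $V$. It does not vanish on all real histories, as the parametrization $Z_t=F_tH_t^\top$ shows. By Assumption 2.1 (4) and induction on $t$, the polynomial $Q(Z_0,\dots,Z_t,\cdot)$ is almost surely not identically zero in the remaining steps. Hence $Q(z)\ne0$ almost surely.

In particular, $z$ is regular and each $Z_t$ has rank $r$. Statements 1 and 3 follow from Theorem 3.6, since $\operatorname{ran}Z_t=\operatorname{ran}X_t$. If $b=1$, this range determines $\pm x_t$, and

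$$y_t=W_tx_t+\eta_t^{-1}W_t^{-\top}Z_t^\top x_t,$$

where $W_t$ is computed from the earlier steps. $\square$

The sign cannot be recovered: for odd $\sigma$, the samples $(x,y)$ and $(-x,-y)$ define the same loss.

**Corollary 3.8.** *Let $b<d$ and $n=Tb(2d-b)>d^2$. Every history in a dense open set of real histories lies on a manifold of dimension at least $n-d^2$ whose points have the same learned map $W_T$ and pairwise distinct scaling limits. Each of these histories is produced by some sequence of batches.*

*Proof.* Regular histories whose steps all have rank $b$ form a manifold of dimension $n$, open and dense among real histories. On a dense open subset of it, the differential of $z\mapsto W_T$ has locally constant rank, at most $d^2$. Apply the constant rank theorem and Theorem 3.6. The last claim follows from the surjectivity of (3.3). $\square$

So, after finitely many steps, the scaling limit cannot be described as the unique minimizer of a fixed functional among weights computing the same map.

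**Remark 3.9.** The restrictions in these results play different roles.

- Some exceptional set is necessary. If $[Z_0^\top,Z_1]=0$, then $\bar A_2=Z_0^\top+Z_1^\top$ whichever step comes first.
- For $r\ge2$, competing histories must have bounded length. Splitting $Z_0$ along its singular value decomposition gives a longer history with the same limit. Shorter histories are covered by the theorem, after padding with zeros.
- For $d=1$ the limit is constant and retains only $\sum_tZ_t$.
- If one batch is reused, as in [1], Proposition 3.1 and Theorem 3.6 still hold, but we do not prove that the history is regular. It is almost surely regular if the inputs span $\mathbb R^d$ and the labels receive fresh Gaussian noise at each step, however small. In that case each $Z_t$ has a conditional density.

### 3.5 Reconstruction at finite depth

Fix $0\le s_0<s_1\le1$. Suppose that we observe $A_k^{(L)}(T)+\varsigma_L\xi_k$ for $s_0<k/L\le s_1$, where the $\xi_k$ are independent and centred, with $\mathbb E\|\xi_k\|_F^2\le1$. Define

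$$\widehat B_L(s)=L^{-1/2}\sum_{s_0<k/L\le s}\big(A_k^{(L)}(T)+\varsigma_L\xi_k\big),\qquad B_z(s)=\int_{s_0}^s\bar A_T(u;z)\,du .$$

Let $\mathcal C$ be a compact set of real histories. Let $\hat z_L$ be a measurable minimizer of $\|\widehat B_L-B_w\|_{L^2(s_0,s_1)}$ over $w\in\mathcal C$. This estimator uses neither the activation function, nor the initialization, nor the learning rates.

**Proposition 3.10.** *Let $b<d$ and let Assumption 2.1 (1)–(3) hold. Fix batches whose history $z$ is regular and belongs to $\mathcal C$. Then, for a constant $C$ independent of $L$,*

$$\mathbb E\|\hat z_L-z\|\le C\big(L^{-1/2}+\varsigma_L\big).$$

*Proof.* Proposition 3.1 and the independence of the noise give $\mathbb E\|\widehat B_L-B_z\|_{L^2}\le CL^{-1/2}+\varsigma_L$. By minimality, $\|B_{\hat z_L}-B_z\|_{L^2}\le2\|\widehat B_L-B_z\|_{L^2}$. It remains to show that

$$\|w-z\|\le C\|B_w-B_z\|_{L^2}\qquad\text{for all }w\in\mathcal C.$$

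Suppose not. Then there are $w_m\in\mathcal C\setminus\{z\}$ with $\|B_{w_m}-B_z\|_{L^2}=o(\|w_m-z\|)$. The entire functions

$$f_m=\frac{\bar A_T(\cdot\,;w_m)-\bar A_T(\cdot\,;z)}{\|w_m-z\|}$$

are locally uniformly bounded. By Montel's theorem, a subsequence converges locally uniformly. The limit has zero primitive on $[s_0,s_1]$, so it vanishes identically.

Along this subsequence, $\|\mathbf j(w_m)-\mathbf j(z)\|=o(\|w_m-z\|)$. In particular $\mathbf j(w_m)\to\mathbf j(z)$. Since $p/q$ is Lipschitz near $\mathbf j(z)$, formula (3.10) gives $\|w_m-z\|=o(\|w_m-z\|)$, a contradiction. $\square$

The trained weights have size $O(L^{-1/2})$, yet any noise level $\varsigma_L\to0$ permits consistent recovery. This threshold is sharp. With Gaussian noise of fixed size, the Kullback–Leibler divergence between two runs is at most a constant times the sum over layers of the squared differences of their weights. That sum is bounded in $L$, so no estimator is consistent for two different histories.

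## 4 Conclusion

For generic mini-batches, the scaling limit of the trained weights determines the ordered gradient steps, apart from their individual traces when the batch size reaches the width. This holds in every width $d\ge2$, although the limit is an entire function and the network it describes is linear.

We have not estimated how the constant in Proposition 3.10 grows with $T$, and we do not claim an efficient reconstruction algorithm. It also remains open whether full-batch histories are generically regular, and what survives when $T$ grows with $L$.

## A Convergence to the scaling limit

*Proof of Proposition 3.1.* The estimate on the weights holds at $t=0$ by Assumption 2.1 (2). Suppose it holds at $t$, and write $A_k=A_k^{(L)}(t)$. All bounds below are uniform in $k$.

Since $A_k=O(L^{-1/2})$ and $|\sigma(x)|\le|x|$, the hidden states are bounded. Using $|\sigma(x)-x|\le x^2/2$ and $|\sigma'(x)-1|\le|x|$, we find

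$$h_k=\big(I+L^{-1}\bar A_t(k/L)\big)h_{k-1}+O(L^{-3/2}),\qquad\frac{\partial h_k}{\partial h_{k-1}}=I+L^{-1}\bar A_t(k/L)+O(L^{-3/2}).$$

Also $\Phi_t(k/L)\Phi_t((k-1)/L)^{-1}=I+L^{-1}\bar A_t(k/L)+O(L^{-2})$. The discrete Grönwall inequality yields

$$h_k=\Phi_t(k/L)x+O(L^{-1/2}),\qquad M_k:=\frac{\partial h_L}{\partial h_k}=W_t\Phi_t(k/L)^{-1}+O(L^{-1/2}).$$

This proves the estimate on the output. If $t<T$, the chain rule gives

$$-L^{1/2}\eta_t\nabla_{A_k}J_t=\frac{\eta_t}b\sum_{i=1}^b\operatorname{diag}\big(\sigma'(A_kh^i_{k-1})\big)(M_k^i)^\top(y_{t,i}-h_L^i)(h^i_{k-1})^\top ,$$

where the superscript refers to sample $i$. By (3.3), the right side equals $N_t(k/L)^\top+O(L^{-1/2})$. This proves the estimate on the weights at $t+1$. $\square$

## B Auxiliary results

Both lemmas hold over any field of characteristic zero.

**Lemma B.1.** *Let $E=uv^\top$, where $u^\top v=0$, $u^\top u\ne0$ and $v^\top v\ne0$. Let $X=av^\top+uc^\top$ be traceless. If $[E^\top,X]$ is symmetric, then $X$ is a multiple of $E$. If $[E^\top,X]=0$, then $X=0$.*

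*Proof.* Put $m_u=u^\top u$ and $m_v=v^\top v$. Decompose

$$X=\kappa uv^\top+\alpha uu^\top+\beta vv^\top+a_0v^\top+uc_0^\top,$$

where $a_0$ and $c_0$ are orthogonal to $u$ and $v$. Then

$$[E^\top,X]=\kappa(m_uvv^\top-m_vuu^\top)+(m_u\alpha-m_v\beta)vu^\top+m_uvc_0^\top-m_va_0u^\top .$$

Symmetry forces $a_0=c_0=0$ and $m_u\alpha=m_v\beta$. Since $\operatorname{tr}X=m_u\alpha+m_v\beta=0$, we get $X=\kappa E$. The commutator then vanishes only if $\kappa=0$. $\square$

**Lemma B.2.** *Let $R_+$ and $R_-$ be square matrices of rank $r$ whose kernels together span the whole space. If $\rho R_++R+\rho^{-1}R_-$ has rank at most $r$ for an indeterminate $\rho$, then $\operatorname{ran}R\subset\operatorname{ran}R_++\operatorname{ran}R_-$.*

*Proof.* Choose bases of the source and target in which $R_+=\operatorname{diag}(I_r,0)$. For $j,l>r$, consider the minor of $R_++\rho^{-1}R+\rho^{-2}R_-$ with rows $1,\dots,r,j$ and columns $1,\dots,r,l$. It equals $\rho^{-1}R_{jl}+O(\rho^{-2})$ and must vanish. Hence $R$ maps $\ker R_+$ into $\operatorname{ran}R_+$. In the same way, $R$ maps $\ker R_-$ into $\operatorname{ran}R_-$. The two kernels span the space, so the claim follows. $\square$
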